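\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\cat}[1]{\mathbf{#1}}
\newcommand{\sheaf}[1]{\mathcal{#1}}
\newcommand{\Sinf}{\cat{S}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Ext}{\operatorname{Ext}}
\newcommand{\Tor}{\operatorname{Tor}}
\newcommand{\Sq}{\mathrm{Sq}}
\newcommand{\Hst}{H_{\mathrm{st}}}
\newcommand{\St}{\mathfrak{A}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Nn}{\mathbb{N}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\Ff}{\mathbb{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Higher chain rules and the Steenrod algebra]{Higher chain rules for histograms and the Steenrod algebra}
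\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entropies and generalized multinomial coefficients are $1$-cocycles in information cohomology. We determine this cohomology in higher degrees for \emph{separating} structures of finite partitions of a set $\Omega$, such as all partitions of a finite set or all finite Borel partitions of the line. The results hold in every degree if $\Omega$ is infinite, and in degrees at most $|\Omega|-2$ otherwise. In this range, for coefficients given by a functor on finite sets and partial maps, information cohomology equals the stable cohomology of the functor. For functions of histograms with values in any abelian group, it is the stable cohomology of the Eilenberg--Mac\,Lane spaces $K(\Zz,r)$, and we give counting formulae for the cocycles that represent the Steenrod squares. For homogeneous functions of degree one of measures modulo $p$, it is the whole Steenrod algebra, and Kontsevich's entropy is a nonzero multiple of the Bockstein. For arbitrary (not necessarily measurable) functions of real probabilities, with Shannon's conditioning, it is the dual of the exterior algebra on Cathelineau's space of infinitesimal dilogarithms, and every class has an explicit representative.
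\end{abstract}

\maketitle
\tableofcontents

\section{Motivations and main results}\label{sec:intro}

A sample can be classified by two observables at once, or first by one and then by the other. Comparing the two procedures gives identities such as
\begin{equation}\label{eq:multinomial}
\binom{a+b+c}{a,b,c}=\binom{a+b+c}{a+b,c}\binom{a+b}{a,b},
\end{equation}
and, for large samples, the chain rule of Shannon entropy. Baudot and Bennequin \cite{BB} recognized the chain rule as the $1$-cocycle condition of a theory that they called \emph{information cohomology}. Vigneaux developed its foundations in \cite{V1}. In \cite{V2} he showed that \eqref{eq:multinomial} is the same condition, with positive functions of histograms as coefficients, and that under a nondegeneracy hypothesis its solutions are the Fonten\'e--Ward multinomial coefficients.

The theory also provides a ``chain rule'' in each higher degree. In multiplicative notation, the one that follows \eqref{eq:multinomial} is
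\begin{equation}\label{eq:second}
\psi[X|Y](\nu)\;\psi[XY|Z](\nu)=\psi[X|YZ](\nu)\prod_{x}\psi[Y|Z](\nu|_{X=x}),
\end{equation}
where $X,Y,Z$ are observables, $XY$ is the joint observable, and $\psi[X|Y]$ is a function of the joint histogram of $X$ and $Y$. Here is a solution. Order the outcomes of each observable in any way. Sort a sample by $X$, breaking ties by $Y$, and let $\psi[X|Y]$ be the sign of the shortest permutation that sorts it again by $XY$. We shall see that this solution is the Steenrod square $\Sq^2$.

Finding the higher cocycles has been an aim of the subject from its start; they were conjectured to be related to polylogarithms, see \cite{BB,Baudot} and the discussion in \cite[Sec.~7.2]{LBQF}. The computations in \cite{BB,V1,V2} concern degrees $0$ and $1$. Elbaz-Vincent and Gangl \cite{EG} derived cocycles of all even degrees from the entropy, in group cohomology. Recently, Lazovskiy, Kazantsev and Stasenko \cite{LKS} produced nonzero classes of degree $n$ on the structure generated by $n$ variables, without determining the groups of degree at least $2$ with functional coefficients.

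In this article we identify information cohomology with a classical invariant of stable homotopy theory, and compute it. We consider structures $\Sinf$ of finite partitions of a set $\Omega$ that are \emph{separating}: any two disjoint nonempty finite subsets of $\Omega$ lie in two different blocks of some member of $\Sinf$. All the results below assume that $\Sinf$ is separating and that the degree $n$ satisfies
\begin{equation}\label{eq:range}
n\leq |\Omega|-2,
\end{equation}
which is no restriction when $\Omega$ is infinite.

The starting point is that marginalization and restriction of a histogram are both push-forwards along \emph{partial} maps. Hence the coefficients of \cite{BB,V1,V2} come from contravariant functors $\sheaf F$ on finite sets and partial maps, and such a functor can be evaluated on a simplicial sphere $S^r$. Our main result, Theorem~\ref{thm:main}, gives
\begin{equation}\label{eq:intro-main}
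H^n(\Sinf,\sheaf F)\cong H^{n+r}\bigl(\sheaf F(S^r)\bigr)\qquad (r>n)
\end{equation}
for every such functor with $\sheaf F(\emptyset)=0$. The range \eqref{eq:range} is optimal. There are three consequences.

\begin{enumerate}
\item \emph{Histograms} (Section~\ref{sec:comb}). Let $\sheaf G^A$ be the functions of histograms with values in an abelian group $A$; the case treated in \cite{V2} is $A=\Rr_+^*$. Then
\[
H^n(\Sinf,\sheaf G^A)\cong H^{n+r}(K(\Zz,r);A)\qquad(r>n).
\]
For $n=0,1,\dots,5$ these groups are $A$, $0$, $A[2]$, $A/2A$, $A[6]$, $A/6A$, where $A[d]$ is the $d$-torsion. The first two say that $0$-cocycles are exponentials and that $1$-cocycles are Fonten\'e--Ward coefficients. New cocycles appear as soon as one allows signs, or asks for rational values. Modulo $p$, a class of length $\ell$ in the admissible basis is first detected by samples of size $p^\ell$. The class $\Sq^n$ is represented by a count of pairs of observations (Theorem~\ref{thm:squares}).

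\item \emph{Measures modulo $p$} (Theorem~\ref{thm:modp}). For functions of $\Ff_p$-valued measures that are homogeneous of degree one, information cohomology is the Steenrod algebra. The entropy modulo $p$ of Kontsevich \cite{Kon} and Leinster \cite{Lei} is, up to a nonzero scalar, the Bockstein.

\item \emph{Probabilities in a subfield $k\subset\Rr$} (Theorem~\ref{thm:real}). With Shannon's conditioning and no regularity assumption, every $n$-cocycle is cohomologous to an expectation
\[
\mathbb E\;c\bigl(P(X_1),P(X_2|X_1),\dots,P(X_n|X_1\cdots X_{n-1})\bigr),
\]
where $c$ is alternating and logarithmic in each argument. The group $H^n$ is dual to the $n$-th exterior power of the kernel of $k\otimes k_+^*\to\Omega^1_{k/\Qq}$. This kernel is the space that Cathelineau \cite{Cat} attached to the fundamental equation of information theory. With Tsallis' conditioning, the groups vanish.
\end{enumerate}

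The right-hand side of \eqref{eq:intro-main} has a long history. Eilenberg and Mac\,Lane \cite{EM} computed stable homology by a cubical construction, whose differential is made of restrictions and sums of arrays; its resemblance to the information coboundary suggested our theorem. Evaluation on spheres is Segal's method \cite{Seg}, and its description by derived functors is due to Pirashvili \cite{Pir}. Our plan of testing a complex on representable functors is the one that Pirashvili and Richter \cite{PR} applied to the Robinson--Whitehouse complex. Marcolli \cite{Mar} has related Segal's $\Gamma$-spaces to information loss by a different construction. We use the cohomology of Eilenberg--Mac\,Lane spaces and of symmetric products as known. What is new, to our knowledge, is the comparison \eqref{eq:intro-main}, the computations that follow from it, and the explicit cocycles.

\section{Information structures and their coefficients}\label{sec:structures}

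Let $\Omega$ be a set with at least two elements. An \emph{observable} $X$ is a partition of $\Omega$ into finitely many nonempty blocks, and $E_X$ is its set of blocks. The product $XY$ is the coarsest common refinement. By an \emph{information structure} we mean a set $\Sinf$ of observables that contains the trivial partition and is closed under products. It is a commutative monoid of idempotents, and a finite information structure in the sense of \cite{V2}.

\begin{defi}
The structure $\Sinf$ is \emph{separating} if, for any disjoint nonempty finite sets $V,W\subset\Omega$, some $X\in\Sinf$ has $V$ inside one block and $W$ inside another.
\end{defi}

Examples are all the partitions of a finite set, the finite Borel partitions of $\Rr$, and the observables on $\{0,1\}^{\Nn}$ that depend on finitely many coordinates. The structures studied in \cite{LKS} are not separating.

Let $\cat{Par}$ be the category of finite sets and partial maps. Adding a base point identifies it with the category of finite pointed sets.

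\begin{defi}
A \emph{coefficient system} is a contravariant functor $\sheaf F$ from $\cat{Par}$ to abelian groups such that $\sheaf F(\emptyset)=0$. We write $u^*$ for $\sheaf F(u)$.
\end{defi}

A coefficient system gives a presheaf $X\mapsto\sheaf F(E_X)$ on $\Sinf$. If $X$ refines $Y$, set
\[
Y.f=\sum_{y\in E_Y}r_y^*f,\qquad f\in\sheaf F(E_X),
\]
where $r_y$ is the identity of $E_X$ restricted to the blocks contained in $y$. The empty map induces zero, so $Z.(Y.f)=(ZY).f$. This action commutes with the maps of the presheaf. We thus have a presheaf of modules as in \cite[Sec.~2]{V2}, over $\Zz$ instead of $\Rr$.

Its information cohomology $H^\bullet(\Sinf,\sheaf F)$ is that of the following complex. An $n$-cochain $\psi\in C^n(\Sinf,\sheaf F)$ is a family of elements $\psi[X_1|\cdots|X_n]\in\sheaf F(E_{X_1\cdots X_n})$, indexed by $\Sinf^n$, and
\begin{multline}\label{eq:delta}
\delta\psi[X_1|\cdots|X_{n+1}]=\sum_{x\in E_{X_1}}\rho_x^*\,\psi[X_2|\cdots|X_{n+1}]\\
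+\sum_{i=1}^{n}(-1)^i\psi[X_1|\cdots|X_iX_{i+1}|\cdots|X_{n+1}]+(-1)^{n+1}\pi^*\psi[X_1|\cdots|X_n].
\end{multline}
Here $\pi$ is the projection of $E_{X_1\cdots X_{n+1}}$ to $E_{X_1\cdots X_n}$, and $\rho_x$ is its projection to $E_{X_2\cdots X_{n+1}}$, restricted to the blocks contained in $x$.

\begin{ex}\label{ex:weights}
Let $M$ be a commutative monoid and $A$ an abelian group. A partial map $u:E\to E'$ pushes $v\in M^E$ forward by $u_*v(z')=\sum_{u(z)=z'}v(z)$. Therefore
\[
\sheaf G^{M,A}(E)=\{\,g:M^E\to A\;:\;g(0)=0\,\}
\]
is a coefficient system. We write $\norm v=\sum_zv(z)$. The elements of $\Nn^E$ are \emph{histograms}, and we abbreviate $\sheaf G^{\Nn,A}$ to $\sheaf G^A$. For $A=\Rr_+^*$ this gives the module of \cite[Sec.~3]{V2}.
\end{ex}

\begin{ex}\label{ex:prob}
Let $k$ be a subfield of $\Rr$, $M=k_{\geq0}$ and $\alpha>0$. Let $\sheaf F^k_\alpha\subset\sheaf G^{M,\Rr}$ consist of the functions with $f(\lambda v)=\lambda^\alpha f(v)$ for all $\lambda\in k_+^*$. Such an $f$ amounts to an arbitrary function of $k$-valued probabilities $P$, and
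\[
(Y.f)(P)=\sum_{y:\,P(y)\neq0}P(y)^\alpha f(P|_{Y=y}).
\]
This is the action of \cite{BB,V1}: Shannon's for $\alpha=1$ and Tsallis' otherwise. Those articles take $k=\Rr$ and keep only the measurable functions, which also form a coefficient system.
\end{ex}

\section{Stable cohomology}\label{sec:stable}

Coefficient systems form an abelian category. For a finite set $E$, let $\sheaf P_E(K)$ be the free abelian group on the partial maps $K\to E$, modulo the empty map. By Yoneda's lemma, $\Hom(\sheaf P_E,\sheaf F)=\sheaf F(E)$, so the $\sheaf P_E$ are projective generators. Let $\sheaf T(K)=\Zz^K$, where a partial map acts by composition followed by extension by zero. The \emph{stable cohomology} of $\sheaf F$ is
\[
\Hst^n(\sheaf F):=\Ext^n(\sheaf T,\sheaf F).
\]

\begin{lem}\label{lem:partial}
Let $1\leq d\leq\infty$. Let $\sheaf R_\bullet$ be a complex of projectives in nonnegative degrees, with $H_0(\sheaf R)=\sheaf T$ and $H_q(\sheaf R)=0$ for $0<q<d$. There are natural maps
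\[
\Hst^n(\sheaf F)\to H^n(\Hom(\sheaf R_\bullet,\sheaf F))\qquad(n\geq0),
\]
compatible with connecting homomorphisms, that are bijective for $n<d$ and injective for $n=d$.
\end{lem}

\begin{proof}
Lift the identity of $\sheaf T$ to a chain map from $\sheaf R_\bullet$ to a projective resolution of $\sheaf T$. It induces the stated maps. Its cone is a complex of projectives, bounded below and exact in degrees $\leq d$, hence split exact in those degrees. Apply $\Hom(-,\sheaf F)$ and the long exact sequence of the cone.
\end{proof}

Let $S^r$ be the $r$-fold smash power of the simplicial circle $\Delta^1/\partial\Delta^1$. Removing the base point in each degree gives a simplicial object $E^r_\bullet$ of $\cat{Par}$. We denote by $\sheaf F(S^r)$ the cochain complex of the cosimplicial group $\sheaf F(E^r_\bullet)$. The next statement is the contravariant form of a result of Pirashvili \cite{Pir}.

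\begin{prop}\label{prop:sphere}
For $r>n$, there is a natural isomorphism $\Hst^n(\sheaf F)\cong H^{n+r}(\sheaf F(S^r))$.
\end{prop}

\begin{proof}
We have $\sheaf F(S^r)=\Hom(\sheaf R_\bullet,\sheaf F)$, where $\sheaf R_q=\sheaf P_{E^r_q}$. The complex $\sheaf R_\bullet(K)$ consists of the reduced chains of the product $(S^r)^K$. In degrees below $2r$, its only homology is $\sheaf T(K)$ in degree $r$, naturally in $K$. Being exact below degree $r$, the complex $\sheaf R_\bullet$ is the sum of a contractible complex and a complex of projectives that starts in degree $r$. Apply Lemma~\ref{lem:partial} to the latter, shifted by $r$, with $d=r$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Sinf$ be a separating information structure on $\Omega$. For every coefficient system $\sheaf F$ there are natural maps
\[
\kappa:\Hst^n(\sheaf F)\to H^n(\Sinf,\sheaf F),
\]
compatible with connecting homomorphisms. They are bijective for all $n$ if $\Omega$ is infinite. If $\Omega$ is finite, they are bijective for $n\leq|\Omega|-2$ and injective for $n=|\Omega|-1$.
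\end{theorem}

The proof reduces the information complex to a complex of connected hypergraphs, which we study first.

Let $C_\bullet(\Omega)$ be the oriented chain complex of the full simplex with vertex set $\Omega$. For a nonempty finite set $J$, put $L(J)=\bigotimes_{j\in J}C_\bullet(\Omega)$; we order $J$ and $\Omega$ to fix signs. A basis of $L(J)$ is given by the families $\sigma=(\sigma_j)_{j\in J}$ of nonempty finite subsets of $\Omega$, with $\deg\sigma=\sum_j(|\sigma_j|-1)$. Call $\sigma$ \emph{connected} if the graph on $J$ that joins $i$ to $j$ when $\sigma_i\cap\sigma_j\neq\emptyset$ is connected. The disconnected families span a subcomplex. Let $\bar L(J)$ be the quotient.

\begin{lem}\label{lem:hypergraph}
If $|J|=1$, the homology of $\bar L(J)$ is $\Zz$, in degree $0$. If $|J|\geq2$, then $H_q(\bar L(J))=0$ for $q\leq|\Omega|-2$.
\end{lem}

\begin{proof}
If $|J|=1$, then $\bar L(J)=C_\bullet(\Omega)$. Suppose that $|J|\geq2$ and let $j_0$ be its first element. Filter $\bar L(J)$ by $\sum_{j\neq j_0}|\sigma_j|$. The graded complex is a direct sum of pieces, in each of which the sets $\sigma_j$ with $j\neq j_0$ are fixed and the differential acts on $\sigma_{j_0}$ alone. It is enough to prove the vanishing for one piece. Put $W=\bigcup_{j\neq j_0}\sigma_j$.

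Suppose that there is a point $\omega\in\Omega\setminus W$. Whether $\sigma$ is connected depends only on $\sigma_{j_0}\cap W$, and connectedness forces this set to be nonempty. So the piece is the quotient of the augmented chain complex of the simplex by a subcomplex that is stable under adjoining $\omega$. Coning with $\omega$ contracts it.

Suppose instead that $W=\Omega$, so that $\Omega$ is finite. If $\sigma$ is connected, so is the bipartite graph on $J\sqcup\Omega$ whose edges are the pairs $(j,\omega)$ with $\omega\in\sigma_j$. This graph then has at least $|J|+|\Omega|-1$ edges, which means that $\deg\sigma\geq|\Omega|-1$. Hence the piece is zero in degrees $\leq|\Omega|-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Yoneda's lemma, $C^\bullet(\Sinf,\sheaf F)=\Hom(\sheaf B_\bullet,\sheaf F)$ for a complex of projectives
\[
\sheaf B_n=\bigoplus_{X_1,\dots,X_n\in\Sinf}\sheaf P_{E_{X_1\cdots X_n}}.
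\]
The group $\sheaf B_n(K)$ is free on the symbols $[X_1|\cdots|X_n;u]$, where $u:J\to E_{X_1\cdots X_n}$ is defined on a nonempty subset $J$ of $K$. The differential is
\begin{multline}\label{eq:boundary}
\partial[X_1|\cdots|X_n;u]=\sum_{x\in E_{X_1}}[X_2|\cdots|X_n;\rho_xu]\\
+\sum_{i=1}^{n-1}(-1)^i[\cdots|X_iX_{i+1}|\cdots;u]+(-1)^n[X_1|\cdots|X_{n-1};\pi u].
\end{multline}
In particular, $\sheaf B_0(K)$ is free on the nonempty subsets of $K$. Sending a subset to its indicator function defines $\varepsilon:\sheaf B_0\to\sheaf T$, and $\varepsilon\partial=0$. By Lemma~\ref{lem:partial}, it is enough to prove that $\varepsilon$ identifies $H_0(\sheaf B)$ with $\sheaf T$, and that $H_q(\sheaf B)=0$ for $0<q\leq|\Omega|-2$.

Fix $K$ and filter $\sheaf B_\bullet(K)$ by the size of the domain $J$ of $u$. The graded complex is a direct sum of complexes $D(J)$, one for each nonempty $J\subset K$. In $D(J)$, the first sum in \eqref{eq:boundary} has a single term if all the blocks $u(j)$ lie in one block of $X_1$, and is zero otherwise. We claim that
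\begin{equation}\label{eq:claim}
H_\bullet(D(J))\cong H_\bullet(\bar L(J)).
\end{equation}

For a basis element $\sigma$ of $L(J)$, let $\Sinf_\sigma$ be the set of $X\in\Sinf$ such that each $\sigma_j$ lies in some block of $X$. A product belongs to $\Sinf_\sigma$ if and only if all its factors do. For $X\in\Sinf_\sigma$, put $\chi_\sigma(X)=1$ if all the $\sigma_j$ lie in the same block of $X$, and $\chi_\sigma(X)=0$ otherwise. The function $\chi_\sigma$ is multiplicative.

Let $N_{n,q}$ be the free abelian group on the symbols $[X_1|\cdots|X_n]\otimes\sigma$ with $\deg\sigma=q$ and all $X_i\in\Sinf_\sigma$. Its vertical differential is that of $L(J)$. Its horizontal differential fixes $\sigma$ and sends $[X_1|\cdots|X_n]$ to
\[
\chi_\sigma(X_1)[X_2|\cdots|X_n]+\sum_{i=1}^{n-1}(-1)^i[\cdots|X_iX_{i+1}|\cdots]+(-1)^n[X_1|\cdots|X_{n-1}].
\]
If $\tau$ is a face of $\sigma$, then $\Sinf_\sigma\subset\Sinf_\tau$ and $\chi_\tau=\chi_\sigma$ on $\Sinf_\sigma$. So the two differentials are well defined and commute, and $N$ is a double complex in the first quadrant.

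Fix $X_1,\dots,X_n$. The vertical complex is the sum, over all maps $u:J\to E_{X_1\cdots X_n}$, of the complexes $\bigotimes_jC_\bullet(u(j))$. Each of them has homology $\Zz$, in degree $0$. The horizontal differential induces that of $D(J)$ on these groups. Hence the total complex of $N$ has the homology of $D(J)$.

Now fix $\sigma$. The horizontal complex is the bar complex that computes $\Tor^{\Zz[\Sinf_\sigma]}(\Zz_{\chi_\sigma},\Zz)$, where the monoid acts through $\chi_\sigma$ on the first module and trivially on the second. The monoid $\Sinf_\sigma$ is the directed union of its finite submonoids. In such a submonoid $\Sinf'$, the product $e$ of all the elements is an absorbing idempotent, so the trivial module $\Zz\cong\Zz[\Sinf']e$ is projective. Thus the horizontal homology vanishes in positive degrees. In degree $0$, it is $\Zz$ if $\chi_\sigma$ is identically $1$, and zero otherwise.

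If $\sigma$ is connected, then $\chi_\sigma$ is identically $1$. If it is not, let $V$ be the union of the $\sigma_j$ in one component and $W$ the union of the others. As $\Sinf$ is separating, some $X\in\Sinf_\sigma$ has $\chi_\sigma(X)=0$. The horizontal homology of $N$ is therefore the complex $\bar L(J)$, placed in horizontal degree $0$. This proves \eqref{eq:claim}.

By Lemma~\ref{lem:hypergraph}, the subcomplex of $\sheaf B_\bullet(K)$ where $|J|=1$ has homology $\Zz^K$, in degree $0$, and $\varepsilon$ maps this homology isomorphically onto $\sheaf T(K)$. By the same lemma, the quotient has no homology in degrees $\leq|\Omega|-2$. The long exact sequence of the pair gives both assertions about $H_\bullet(\sheaf B)$.
\end{proof}

\begin{remark}
The range cannot be enlarged. Let $|\Omega|=m<\infty$ and $|J|=2$. In Lemma~\ref{lem:hypergraph} there is a single piece with $W=\Omega$, namely $C_\bullet(\Omega)$ shifted by $m-1$. It follows that $H_{m-1}(\sheaf B(J))\cong\Zz$. If $\sheaf F$ is an injective object that contains $H_{m-1}(\sheaf B)$, then $H^{m-1}(\Sinf,\sheaf F)\neq0$, while $\Hst^{m-1}(\sheaf F)=0$.
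\end{remark}

\section{Combinatorial information cohomology}\label{sec:comb}

\subsection{Computation of $H^n$}

For abelian groups $G$ and $A$, write
\[
\Hst^n(G;A):=H^{n+r}(K(G,r);A),\qquad r>n.
\]
Let $\St_p$ be the Steenrod algebra modulo $p$ and $\beta$ its Bockstein, which is $\Sq^1$ when $p=2$. We use the following results of Serre and Cartan \cite{Ser,Car}.
\begin{itemize}
\item[(a)] $\Hst^\bullet(\Ff_p;\Ff_p)=\St_p$ and $\Hst^\bullet(\Zz;\Ff_p)=\St_p/\St_p\beta$. The reduction $\Zz\to\Ff_p$ induces the quotient map. For every prime $p$, the Poincar\'e series of this quotient is
\[
\Pi_p(x)=\prod_{i\geq1}\frac{1+x^{2p^i-1}}{1-x^{2p^i-2}}.
\]
\item[(b)] For $0<n<r$, the group $H_{n+r}(K(\Zz,r);\Zz)$ is a finite sum of groups of prime order.
\item[(c)] $\Hst^0(G;\Rr)=\Hom(G,\Rr)$, and $\Hst^n(G;\Rr)=0$ for $n>0$.
\item[(d)] $\Hst^n(G;A)$ is an additive functor of $G$.
\end{itemize}

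\begin{prop}\label{prop:EM}
Let $M$ be a submonoid of an abelian group $G$ that generates $G$. Then $\Hst^n(\sheaf G^{M,A})\cong\Hst^n(G;A)$, naturally in $M$ and $A$.
\end{prop}

\begin{proof}
The complex $\sheaf G^{M,A}(S^r)$ consists of the reduced cochains of the simplicial monoid $M^{E^r_\bullet}$. The simplicial group $G^{E^r_\bullet}$ has homotopy groups $\tilde H_\bullet(S^r;G)$, so it is a $K(G,r)$. By Proposition~\ref{prop:sphere}, it remains to recall why $M^{E^r_\bullet}\to G^{E^r_\bullet}$ is a homology equivalence. Since $S^r=S^1\wedge S^{r-1}$, this map is the diagonal of a map of bisimplicial sets, given in each degree by a map of nerves $B(M^E)\to B(G^E)$. Each of these is a homology equivalence, because $\Zz[G^E]$ is a localization of $\Zz[M^E]$ at elements that act invertibly on $\Zz$.
\end{proof}

Define integers $t_{p,n}$ by $t_{p,0}=0$ and
\[
\Pi_p(x)=1+(1+x)\sum_{n\geq1}t_{p,n}x^n.
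\]

\begin{theorem}\label{thm:comb}
Let $\Sinf$ be separating, $A$ an abelian group, and $n\leq|\Omega|-2$. Then $H^n(\Sinf,\sheaf G^A)\cong\Hst^n(\Zz;A)$, naturally in $A$. This group is $A$ for $n=0$. For $n\geq1$, it is isomorphic to
\[
\bigoplus_{p\text{ prime}}A[p]^{\,t_{p,n}}\oplus(A/pA)^{\,t_{p,n-1}}.
\]
For $A=\Ff_p$, it is the part of degree $n$ of $\St_p/\St_p\beta$.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:main} and Proposition~\ref{prop:EM}. By (a), (b) and the universal coefficient theorem for $\Ff_p$, the group $H_{n+r}(K(\Zz,r);\Zz)$ has $t_{p,n}$ summands of order $p$ when $0<n<r$. The universal coefficient theorem for $A$ gives the formula.
\end{proof}

\begin{ex}
Let $\Omega$ be infinite. Since $t_{p,2p-2}=1$, the cohomology of $\sheaf G^A$ vanishes in all positive degrees if and only if $A$ is uniquely divisible, as $\Rr_+^*$ is. For $A=\Rr^*$, it is nonzero in every degree $n\geq2$. For $A=\Qq_+^*$, which contains the ordinary multinomial coefficients, $H^2$ is trivial and $H^3$ is the group of positive rationals modulo squares.
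\end{ex}

\subsection{The size of the sample}

Let $\sheaf G^A_{\leq N}$ be the quotient of $\sheaf G^A$ obtained by restricting functions to the histograms with $\norm\nu\leq N$. Recall that $\St_p/\St_p\beta$ has a basis of admissible monomials that do not end in $\beta$. The \emph{length} of a monomial is its number of reduced powers, or of squares if $p=2$.

\begin{prop}\label{prop:size}
Let $\Sinf$ be separating and $n\leq|\Omega|-2$. The basis monomials of degree $n$ whose length $\ell$ satisfies $p^\ell\leq N$ restrict to a basis of $H^n(\Sinf,\sheaf G^{\Ff_p}_{\leq N})$. The others restrict to zero.
\end{prop}

\begin{proof}
The histograms on $E^r_\bullet$ of magnitude at most $N$ form the symmetric product $\mathrm{SP}^N(S^r)$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:sphere}, the restriction in question is
\[
H^{n+r}(K(\Zz,r);\Ff_p)\to H^{n+r}(\mathrm{SP}^N(S^r);\Ff_p),
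\]
for any large $r$. For this map, the statement is Nakaoka's theorem \cite{Nak}; see also \cite{Kuhn,MP}.
\end{proof}

The filtration by size splits. For $N\geq1$, let $\sheaf G^A_N(E)$ be the group of $A$-valued functions on the histograms of magnitude exactly $N$. A partial map $u$ acts by $u^*c(\mu)=c(u_*\mu)$ if $\mu$ is supported in the domain of $u$, and by $u^*c(\mu)=0$ otherwise. The next lemma is a form of the splitting of symmetric products due to Steenrod and Dold \cite{Dold}.

\begin{lem}\label{lem:subsample}
An isomorphism of coefficient systems $\prod_{N\geq1}\sheaf G^A_N\to\sheaf G^A$, $c\mapsto g$, is given by
\[
g(\nu)=\sum_{\mu\neq0}c(\mu)\prod_{z\in E}\binom{\nu(z)}{\mu(z)}.
\]
\end{lem}

\begin{proof}
The formula is unitriangular for the pointwise order on histograms, so it is bijective. It adds the values of $c$ over the nonempty subsamples of a sample with histogram $\nu$. The subsamples of the image of a sample under $u$ correspond to those subsamples that lie in the domain of $u$. This proves naturality.
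\end{proof}

\subsection{A formula for the Steenrod squares}

Choose a total order on $E_X$ for every $X\in\Sinf$, with no compatibility between them. Given $X_1,\dots,X_n$ and an interval $I\subset\{1,\dots,n\}$, put $X_I=\prod_{i\in I}X_i$.

Let $z\neq z'$ be blocks of $X_1\cdots X_n$, and let $i$ be the first index such that $X_i$ separates them. Consider the chains of intervals
\[
\{i\}=I_1\subset I_2\subset\dots\subset I_n=\{1,\dots,n\},\qquad|I_j|=j.
\]
The images of $z$ and $z'$ in each $E_{X_{I_j}}$ are distinct. Call the chain \emph{alternating} if their order is reversed at every step. Let $c_n[X_1|\cdots|X_n](z,z')$ be the number of alternating chains modulo $2$, and let it be $0$ when $z=z'$.

\begin{theorem}\label{thm:squares}
Let $\Sinf$ be separating. For $n\geq2$, the formula
\[
\psi_n[X_1|\cdots|X_n](\nu)=\sum_{z<z'}c_n[X_1|\cdots|X_n](z,z')\,\nu(z)\nu(z')\pmod2
\]
defines a cocycle in $C^n(\Sinf,\sheaf G^{\Ff_2})$ whose class is $\kappa(\Sq^n)$. It is not a coboundary if $n\leq|\Omega|-1$.
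\end{theorem}

\begin{proof}
Let $\sheaf L_j(E)$ be the space of functions $E^j\to\Ff_2$, on which partial maps act with extension by zero. The complex $\sheaf L_j(S^r)$ consists of the reduced cochains of $S^{jr}$. So $\Hst^\bullet(\sheaf L_2)=0$, and $\Hst^\bullet(\sheaf L_1)$ is $\Ff_2$ in degree $0$.

Let $\sheaf N$ be the kernel of the restriction to the diagonal, $\sheaf L_2\to\sheaf L_1$. Then $\Hst^\bullet(\sheaf N)$ is $\Ff_2$, in degree $1$. Under $\kappa$, its generator goes to the class of $\delta1$, where $1$ is the constant $0$-cochain of $\sheaf L_2$. By \eqref{eq:delta}, $\delta1=c_1$.

Let $\sheaf Q\subset\sheaf N$ consist of the symmetric functions. Sending $b(z,z')$ to $b(z,z')+b(z',z)$ gives an exact sequence
\begin{equation}\label{eq:sym}
0\to\sheaf Q\to\sheaf N\to\sheaf Q\to0.
\end{equation}
Since $\sheaf Q$ vanishes on a point, $\Hst^0(\sheaf Q)=0$. The long exact sequence therefore begins
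\[
0\to\Hst^1(\sheaf Q)\to\Ff_2\to\Hst^1(\sheaf Q)\to\Hst^2(\sheaf Q)\to0.
\]
This forces $\Hst^1(\sheaf Q)=\Ff_2$, and the connecting maps $\Hst^n(\sheaf Q)\to\Hst^{n+1}(\sheaf Q)$ are bijective for all $n\geq1$. Let $\gamma_n$ be the generator of $\Hst^n(\sheaf Q)$.

We show by induction that $c_n$ is a cocycle that represents $\kappa(\gamma_n)$. This holds for $n=1$, because $C^0(\Sinf,\sheaf N)=0$ and so $H^1(\Sinf,\sheaf Q)$ injects into $H^1(\Sinf,\sheaf N)$. Put $o_I(z,z')=1$ if the image of $z$ in $E_{X_I}$ strictly precedes that of $z'$, and $o_I(z,z')=0$ otherwise. The cochain $b_n=c_n\,o_{[1,n]}$ lifts $c_n$ along the surjection in \eqref{eq:sym}, so $\delta b_n$ represents $\kappa(\gamma_{n+1})$. Add to it $o_{[1,n+1]}\,\delta c_n=0$. The inner terms of \eqref{eq:delta} cancel, and we are left with
\begin{multline*}
\delta b_n[X_1|\cdots|X_{n+1}]=\chi\cdot c_n[X_2|\cdots|X_{n+1}]\,(o_{[2,n+1]}+o_{[1,n+1]})\\
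+c_n[X_1|\cdots|X_n]\,(o_{[1,n]}+o_{[1,n+1]}),
\end{multline*}
where $\chi(z,z')$ is $0$ if $X_1$ separates $z$ from $z'$ and $1$ otherwise. The first term counts the alternating chains with $I_n=[2,n+1]$, and the second those with $I_n=[1,n]$. Hence $\delta b_n=c_{n+1}$.

We now omit the superscript $\Ff_2$. We have $\sheaf G_1=\sheaf L_1$, while $\sheaf G_2$ consists of all the symmetric functions on $E^2$, so that $\sheaf G_2/\sheaf Q\cong\sheaf L_1$. For $n\geq2$, it follows that $\Hst^n(\sheaf G_1\oplus\sheaf G_2)=\Ff_2\gamma_n$. By Lemma~\ref{lem:subsample}, this group is a direct summand of $\Hst^n(\sheaf G)$, and the image of $c_n$ is $\psi_n$.

It remains to see that the nonzero class $\Sq^n$ lies in this summand. Take $r>n$, and a reduced cocycle that generates $H^r(S^r;\Ff_2)$. Its additive extension to $\Nn^{E^r_r}$ is a cocycle $\iota$ that represents the fundamental class. The class $\Sq^n\iota$ is represented by Steenrod's product $\iota\smile_{r-n}\iota$ \cite{Ste}. The value of this cochain on a simplex is a sum of products of the values of $\iota$ on two faces. As face maps are additive, it is a combination of the functions $\nu(z)\nu(z')$, for $z\neq z'$, and $\nu(z)^2\equiv\nu(z)$. Thus it belongs to $(\sheaf G_1\oplus\sheaf G_2)(S^r)$, as required. The last assertion follows from the injectivity of $\kappa$.
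\end{proof}

For $n=2$, the cocycle $\psi_2[X|Y]$ counts the pairs of observations on which the lexicographic order of $(X,Y)$ disagrees with the order of $XY$. So $(-1)^{\psi_2}$ is the solution of \eqref{eq:second} described in Section~\ref{sec:intro}. By Theorem~\ref{thm:comb}, if $|\Omega|\geq4$, every solution with values in $\Rr^*$ is a coboundary, or this sign times a coboundary.

\section{Relation with probabilistic information cohomology}\label{sec:prob}

In \cite{V2}, histograms are related to probabilities by letting the sample grow. Here we relate them by reduction modulo $p$, and by rescaling.

\subsection{Measures modulo $p$}

For $\alpha\in\Zz/(p-1)$, let $\sheaf F^{(p)}_\alpha\subset\sheaf G^{\Ff_p,\Ff_p}$ consist of the functions with $f(\lambda v)=\lambda^\alpha f(v)$ for all $\lambda\in\Ff_p^*$. Measures of total mass zero are allowed, since they arise as restrictions. The polynomial with integer coefficients
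\[
h[X](v)=\frac1p\Bigl(\Bigl(\sum_{x\in E_X}v(x)\Bigr)^p-\sum_{x\in E_X}v(x)^p\Bigr)
\]
defines a $1$-cochain of $\sheaf F^{(p)}_1$. On measures of mass one, it is the entropy modulo $p$ of \cite{Kon,Lei}.

\begin{theorem}\label{thm:modp}
Let $\Sinf$ be separating. In degrees $n\leq|\Omega|-2$, the following hold.
\begin{enumerate}
\item $H^\bullet(\Sinf,\sheaf F^{(p)}_1)\cong\St_p$, and $H^\bullet(\Sinf,\sheaf F^{(p)}_\alpha)=0$ for $\alpha\neq1$.
\item The entropy $h$ represents a nonzero multiple of $\beta$.
\item Reduction of histograms modulo $p$ induces a surjection $H^\bullet(\Sinf,\sheaf F^{(p)}_1)\to H^\bullet(\Sinf,\sheaf G^{\Ff_p})$, whose kernel is the left ideal $\St_p\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, Proposition~\ref{prop:EM} and (a), the cohomology of $\sheaf G^{\Ff_p,\Ff_p}$ is $\St_p$. This system is the direct sum of the $\sheaf F^{(p)}_\alpha$, which are the eigenspaces of the substitutions $v\mapsto\lambda v$. By naturality and (d), such a substitution acts on cohomology as multiplication by $\lambda$. This proves (1), and then (3) follows from (a).

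On histograms, $h$ is the coboundary of $g(a)=(a-a^p)/p \bmod p$. Every measure modulo $p$ is the reduction of a histogram, so $h$ is a cocycle. The function $g$ is not additive, because $g(1)=0$ and $g(p)=1$; hence $h\neq0$. The $0$-cochains of $\sheaf F^{(p)}_1$ are linear, so their coboundaries vanish. Thus the class of $h$ is nonzero, and $\beta$ spans $\St_p$ in degree one.
\end{proof}

In particular, in this range every combinatorial cocycle with values in $\Ff_p$ is cohomologous to one that depends only on the counts modulo $p$.

\subsection{Real and rational probabilities}

Let $k$ be a subfield of $\Rr$, and write $U=k_+^*$. Put
\[
\mathfrak b(k)=\ker\Bigl(k\otimes_\Zz U\to\Omega^1_{k/\Qq},\quad a\otimes\lambda\mapsto a\,\frac{d\lambda}{\lambda}\Bigr),
\]
where $\Omega^1_{k/\Qq}$ is the space of K\"ahler differentials. Call $c:U^n\to\Rr$ \emph{multilogarithmic} if it is a homomorphism in each argument. The alternating multilogarithmic functions are the same as the $k$-linear maps $\Lambda^n_k(k\otimes U)\to\Rr$.

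For $v:E_{X_1\cdots X_n}\to k_{\geq0}$ and a block $z$, let $v_i(z)$ be the mass of the block of $X_1\cdots X_i$ that contains $z$; thus $v_0(z)=\norm v$. Define an $n$-cochain of the system $\sheaf F^k_1$ of Example~\ref{ex:prob} by
\[
\phi_c[X_1|\cdots|X_n](v)=\sum_{z:\,v(z)\neq0}v(z)\;c\Bigl(\frac{v_1(z)}{v_0(z)},\dots,\frac{v_n(z)}{v_{n-1}(z)}\Bigr).
\]
For $n=1$ and $c=-\ln$, this is Shannon entropy.

\begin{theorem}\label{thm:real}
Let $\Sinf$ be separating and $n\leq|\Omega|-2$. Then $H^n(\Sinf,\sheaf F^k_\alpha)=0$ for $\alpha\neq1$, and
\[
H^n(\Sinf,\sheaf F^k_1)\cong\Hom_k\bigl(\Lambda^n_k\mathfrak b(k),\Rr\bigr).
\]
For $c$ alternating and multilogarithmic, $\phi_c$ is a cocycle, and it is a coboundary if and only if $c$ vanishes on $\Lambda^n_k\mathfrak b(k)$. Every $n$-cocycle of $\sheaf F^k_1$ is cohomologous to some $\phi_c$.
\end{theorem}

\begin{proof}
\emph{Reduction to group cohomology.} Let $\sheaf G=\sheaf G^{k_{\geq0},\Rr}$, and let $U$ act on it by $(\lambda\cdot f)(v)=\lambda^\alpha f(v/\lambda)$. The invariants form $\sheaf F^k_\alpha$. Since $U$ acts freely on the nonzero measures, each $\sheaf G(E)$ is a coinduced module.

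Let $\sheaf R_\bullet$ be a nonnegative complex of sums of representables $\sheaf P_E$, with an augmentation to $\sheaf T$. Consider the double complex
\[
K^{s,l}(\sheaf R)=C^s\bigl(U,\Hom(\sheaf R_l,\sheaf G)\bigr),\qquad D=d+(-1)^s\delta,
\]
where $C^s(U,-)$ denotes equivariant functions on $U^{s+1}$ and $d$ is their usual differential. We have maps, natural in $\sheaf R_\bullet$,
\begin{equation}\label{eq:zigzag}
\Hom(\sheaf R_\bullet,\sheaf F^k_\alpha)\longrightarrow\operatorname{Tot}K(\sheaf R)\longleftarrow C^\bullet\bigl(U,\Hom(\sheaf T,\sheaf G)\bigr).
\end{equation}
The first is a quasi-isomorphism, because coinduced modules are acyclic. If $\sheaf R_\bullet$ is a resolution, so is the second, by Proposition~\ref{prop:EM} and (c). The group $\Hom(\sheaf T,\sheaf G)$ consists of the additive functions of the total mass. Therefore
\begin{equation}\label{eq:group}
\Hst^n(\sheaf F^k_\alpha)\cong H^n\bigl(U,\Hom_\Qq(k,\Rr)\bigr).
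\end{equation}
The element $2\in U$ acts on $\Hom_\Qq(k,\Rr)$ by the scalar $2^{\alpha-1}$. It acts trivially on group cohomology, since $U$ is abelian. So \eqref{eq:group} vanishes when $\alpha\neq1$. From now on, $\alpha=1$.

\emph{Computation of the group cohomology.} Let $B=k\otimes_\Qq k$, a $k$-algebra through its second factor, and let $\lambda\in U$ act by multiplication by $\lambda\otimes\lambda^{-1}$. Then $\Hom_\Qq(k,\Rr)=\Hom_k(B,\Rr)$ as $U$-modules, so \eqref{eq:group} equals $\Hom_k(H_n(U,B),\Rr)$. We claim that the map induced by the multiplication $B\to k$,
\begin{equation}\label{eq:koszul}
H_n(U,B)\to H_n(U,k)=\Lambda^n_k(k\otimes U),
\end{equation}
is injective with image $\Lambda^n_k\mathfrak b(k)$.

All the terms commute with filtered colimits. We may thus replace $U$ by a finitely generated subgroup $U'$, with basis $\lambda_1,\dots,\lambda_t$, and $k$ by $k'=\Qq(\lambda_1,\dots,\lambda_t)$. Put $B'=k'\otimes_\Qq k'$ and $V=k'\otimes U'$, and let $\mathfrak b'$ be the kernel of $V\to\Omega^1_{k'/\Qq}$.

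The groups $H_\bullet(U',B')$ are the homology of the Koszul complex $B'\otimes_{k'}\Lambda V$ of the $k'$-linear map $e:V\to B'$ with $e(1\otimes\lambda_i)=\lambda_i\otimes\lambda_i^{-1}-1$. These elements generate the kernel $I$ of $B'\to k'$, because $k'$ is the field of fractions of $\Qq[\lambda_1,\dots,\lambda_t]$. The homology is killed by $I$, so we may localize at $I$. The local ring $B'_I$ is regular, since $k'$ is finitely generated of characteristic zero. Moreover $I/I^2=\Omega^1_{k'/\Qq}$, and $e(1\otimes\lambda_i)$ has class $d\lambda_i/\lambda_i$.

Write $V=\mathfrak b'\oplus V_0$. Then $e$ sends a basis of $V_0$ to a regular system of parameters. For $b$ in a basis of $\mathfrak b'$, we have $e(b)\in I^2$, so $e(b)=e(w_b)$ for some $w_b\in IB'_I\otimes V_0$. The localized Koszul complex is now the tensor product of the exterior algebra on the cycles $b-w_b$ with the Koszul complex of $V_0$, which resolves $k'$. Its homology is the exterior algebra over $k'$ on these cycles. Modulo $I$, the cycle $b-w_b$ becomes $b$. This proves the claim.

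The dual of \eqref{eq:koszul} is the map $H^n(U,\Rr)\to H^n(U,\Hom_\Qq(k,\Rr))$ induced by $a\mapsto a\norm{\cdot}$. By the claim, it is the restriction of alternating forms from $k\otimes U$ to $\mathfrak b(k)$, and it is surjective. An alternating multilogarithmic $c$ is a group cocycle, and its class is the form $n!\,c$.

\emph{Representatives.} Put $\tilde c(u_0,\dots,u_n)=c(u_1/u_0,\dots,u_n/u_{n-1})$. This function is invariant under scaling, and $d\tilde c=0$. The terms of \eqref{eq:delta}, applied to $\phi_c$, omit in turn each of the masses $v_0(z),\dots,v_{n+1}(z)$. Hence $\delta\phi_c=0$.

By the naturality of \eqref{eq:zigzag}, it remains to prove that $\phi_c$ and $\tilde c\,\norm{\cdot}$ are cohomologous in $\operatorname{Tot}K(\sheaf B)$, where $\sheaf B_\bullet$ is the complex in the proof of Theorem~\ref{thm:main}. For $n=0$ they are equal. For $n\geq1$ and $s+l=n-1$, define $\eta^{s,l}\in K^{s,l}(\sheaf B)$ by
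\[
\eta^{s,l}(u_0,\dots,u_s)[X_1|\cdots|X_l](v)=\sum_{z:\,v(z)\neq0}v(z)\,\tilde c\bigl(u_0,\dots,u_s,v_0(z),\dots,v_l(z)\bigr).
\]
Here $d$ omits the arguments $u_i$ and $\delta$ omits the arguments $v_i(z)$. The identity $d\tilde c=0$ gives
\[
\delta\eta^{0,n-1}=\phi_c,\qquad d\eta^{n-1,0}=(-1)^n\,\tilde c\,\norm{\cdot},
\]
and $d\eta^{s-1,n-s}=(-1)^s\delta\eta^{s,n-s-1}$ for $0<s<n$. Consequently,
\[
D\Bigl(\sum_{s=0}^{n-1}(-1)^s\eta^{s,n-1-s}\Bigr)=\phi_c-\tilde c\,\norm{\cdot}.
\]
Since $\kappa$ is bijective in degree $n$, the theorem follows.
\end{proof}

\begin{ex}
Take $k=\Qq$, so that probabilities are normalized histograms and measurability is no constraint. The primes form a basis of $\mathfrak b(\Qq)=\Qq\otimes\Qq_+^*$. In the range \eqref{eq:range}, the group $H^n(\Sinf,\sheaf F^\Qq_1)$ is thus a product of lines, one for each set of primes $p_1<\dots<p_n$. That line is spanned by the class of
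\[
\mathbb E\,\det\Bigl(\operatorname{ord}_{p_i}P(X_j|X_1\cdots X_{j-1})\Bigr)_{1\leq i,j\leq n}.
\]
\end{ex}

For $k=\Rr$, Theorem~\ref{thm:real} allows nonmeasurable cochains. Theorem~\ref{thm:main} applies to the measurable coefficients as well, but we have not computed their stable cohomology here. It would also be interesting to have counting formulae, like that of Theorem~\ref{thm:squares}, for the reduced powers at odd primes.

\end{document}
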